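# How Many Parallel Rounds Does Local Complementation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local complementations at pairwise non-adjacent vertices commute, so they can be performed together in one *round*. We ask how many rounds are needed to transform a labelled graph into a locally equivalent one, when vertices may be used any number of times.

We prove that the outcome of any $\ell\ge2$ local complementations, on any graph, can be reached in $O(\ell/\log\ell)$ rounds. This is optimal. For almost every $n$-vertex graph, everything reachable in $t$ rounds is also reachable by $O(t\log n)$ single local complementations. The worst case on $n$ vertices is therefore $\Theta(n/\log n)$ rounds.

Finally, a vertex-minor-closed class needs only a bounded number of rounds if and only if it excludes a path. It needs only $O(n^{1-\varepsilon})$ rounds, for some $\varepsilon>0$, if and only if it excludes some graph.

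## 1 Introduction

For a vertex $v$ of a graph $G$, the local complementation $G*v$ is obtained by toggling every pair of neighbours of $v$. Graphs related by a sequence of such operations are *locally equivalent*. Concha-Vega [6] asked whether the operation is inherently sequential, and proved that predicting one edge after a given sequence is $\mathsf P$-complete. That result concerns machines that simulate the operation, and it rules out fast parallel simulation provided $\mathsf P\ne\mathsf{NC}$.

We put the question to the operation itself. A *round* applies local complementation at all vertices of an independent set of the current graph. For locally equivalent graphs $G,H$ on the same labelled vertex set, let $\mathsf{size}(G,H)$ be the least number of local complementations leading from $G$ to $H$. Let $\mathsf{depth}(G,H)$ be the least number of rounds. The rounds may be chosen with full knowledge of both graphs, and may use a vertex repeatedly. How much smaller than the size can the depth be?

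The first contribution is a speed-up valid for all graphs (Theorem 6). If $\mathsf{size}(G,H)=\ell\ge 2$, then
$$\mathsf{depth}(G,H)=O(\ell/\log\ell).$$

The second and main contribution is a matching lower bound (Theorem 11). For almost every $n$-vertex graph $G$, and simultaneously for all $H$ locally equivalent to it,
$$\mathsf{depth}(G,H)=\Omega\bigl(\mathsf{size}(G,H)/\log n\bigr).$$
For example, almost surely $\Omega(n/\log n)$ rounds are needed to reach $G*1*2*\cdots*\lfloor n/4\rfloor$, by any route. In the model of rounds, local complementation is thus sequential up to exactly one logarithmic factor. No complexity assumption is involved.

The third contribution determines the vertex-minor-closed classes on which the depth is bounded, and those on which it is $O(n^{1-\varepsilon})$ for some $\varepsilon>0$ (Theorem 15).

### 1.1 Previous work

The worst-case size is well understood. Fon-Der-Flaass proved the tight bound $\max(n+1,10n/9)$ for connected graphs (see [9, Section 1.4]). Local complementation over an independent set appears in the work of Claudet and Perdrix [5] on graph states. We know of no earlier study of the number of such steps between locally equivalent graphs. Our upper bound has the same form as the Paterson–Valiant bound on circuit depth in terms of size [15], but its proof is unrelated.

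The closest earlier model is the parallel reduction of signed graphs in gene assembly, studied by Harju, Li and Petre [12]. Its parallel steps are defined differently, and each vertex is deleted after one use. Reuse is the main difficulty in our lower bound, since a schedule can return to old vertices in order to prepare large independent sets. Such sets exist: Ascoli et al. [1] show that the largest independent set over the local equivalence class of a random graph has size $\Theta(\sqrt n)$. Bounding each round separately therefore gives only $\Omega(\sqrt n)$ rounds.

We work with Bouchet's isotropic systems [2], of which [10] is a recent exposition. Lemma 3 is a quantitative relative of a theorem of Chudnovsky and Seymour [4]. The three patterns in Lemma 4 are the unavoidable matrices of [7]. The expansion in Lemma 7 is in the spirit of the moment formula for random stabilizer states [11]; correlations between two locally equivalent random graphs are estimated in [1]. Lemma 8 borrows trellis-oriented bases from coding theory [8].

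## 2 Preliminaries

Graphs are simple, with vertex set $V=\{1,\dots,n\}$. Linear algebra is over $\mathbb F_2$, and logarithms have base 2 unless indicated. A *vertex-minor* of $G$ is an induced subgraph of a graph locally equivalent to $G$.

Off the diagonal, local complementation at $v$ adds $x_vx_v^{\top}$ to the adjacency matrix, where $x_v$ is the neighbourhood vector of $v$. The *pivot* on an edge $uv$ is $G*u*v*u$. On the vertices other than $u,v$, it adds $x_ux_v^\top+x_vx_u^\top$.

### 2.1 Sites and States

Let $K=\mathbb F_2^2$, with the form $\omega((a,b),(a',b'))=ab'+a'b$. Extend $\omega$ to $K^V$ by summing over coordinates. A *Lagrangian* is an $n$-dimensional subspace $L\le K^V$ on which $\omega$ vanishes.

A *site* is a map $T:V\to K\setminus\{0\}$, and $d$ denotes Hamming distance between sites. Put
$$L_T=\{x\in K^V: x(v)\in\{0,T(v)\}\text{ for all }v\},\qquad \nu(T)=\dim(L\cap L_T).$$
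Changing one coordinate of $T$ preserves a hyperplane of $L_T$, so
$$|\nu(T)-\nu(T')|\le d(T,T').\tag{1}$$

A site $A$ with $\nu(A)=0$ is a *state* (an Eulerian vector in [2]). Equivalently, $x\mapsto(\omega(x(v),A(v)))_{v}$ is an isomorphism $L\to\mathbb F_2^V$. Let $f_v$ be the preimage of the $v$-th unit vector. Then $f_v(v)\notin\{0,A(v)\}$, and $f_v(w)\in\{0,A(w)\}$ for $w\ne v$. The graph $G_A$ joins distinct $v,w$ when $f_v(w)\neq0$. This relation is symmetric because $\omega(f_v,f_w)=0$.

*Switching* $v$ replaces $A(v)$ by $A(v)+f_v(v)$. The result $A*v$ is a state, whose vectors are $f_w+f_v$ for the neighbours $w$ of $v$, and $f_w$ otherwise. Hence $G_{A*v}=G_A*v$. A round on states switches an independent set of $G_A$.

Every graph arises in this way. Let $O$ be the constant site $(0,1)$. The Lagrangians for which $O$ is a state are exactly the spaces $\{(x,Mx):x\in\mathbb F_2^V\}$ with $M$ symmetric, and $G_O$ is the off-diagonal part of $M$.

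### 2.2 Moving Towards a Target

Let $A$ be a state and $T$ a site, differing exactly on $X\subseteq V$. Define $M(A,T)$ as the adjacency matrix of $G_A[X]$, with diagonal entry $1$ at those $v$ for which switching $v$ produces the value $T(v)$.

**Lemma 1.** *The site $T$ is a state if and only if $M(A,T)$ is nonsingular.*

*Proof.* The site $T$ is a state exactly when the matrix $(\omega(f_v(w),T(w)))_{v,w\in V}$ is nonsingular. For $w\notin X$, column $w$ is the $w$-th unit vector. The principal submatrix on $X$ is $M(A,T)$. ∎

**Lemma 2.** *Let the states $A,B$ differ exactly on $X$.*

*(a) If $G_A[X]$ has an induced matching with $k$ edges, then two rounds inside $X$ make $k$ vertices of $X$ agree with $B$.*

*(b) At most $2|X|$ switchings inside $X$ lead from $A$ to $B$.*

*Proof.* (a) Write the edges as $s_iu_i$. The value $B(s_i)$ is either $f_{s_i}(s_i)$ or $A(s_i)+f_{s_i}(s_i)$. In the first round, switch $u_i$ for every $i$ of the first kind. This adds $A(s_i)$ to $f_{s_i}(s_i)$, does not affect the other $f_{s_j}$, and leaves the $s_i$ independent. In the second round, switch all the $s_i$.

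(b) If $G_A[X]$ has an edge, apply (a) with $k=1$. Otherwise $M(A,B)$ is the identity by Lemma 1, and switching any vertex of $X$ corrects it. Use induction on $|X|$. ∎

## 3 $O(\ell/\log\ell)$ Rounds Suffice

By Lemma 2, it is enough to create large induced matchings quickly. We first find patterns that are close to matchings, and then convert them.

### 3.1 Unavoidable Patterns

A set of vertices is *homogeneous* if it is a clique or an independent set.

**Lemma 3.** *For large $m$, every $m$-vertex graph has a homogeneous set of size at least $m^{1/3}$, or has as an induced subgraph a matching with $\Omega(\log m)$ edges or the complement of one.*

*Proof.* Keep a set of $r$ vertices, initially all of them. While $r\ge\sqrt m$, look inside it for an edge with at least $r/20$ common non-neighbours, or a non-edge with at least $r/20$ common neighbours. Record the pair and pass to that common set. If $r$ falls below $\sqrt m$, then $\Omega(\log m)$ recorded pairs are of the same kind, and they induce a matching or its complement.

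Suppose instead that no pair is available. Call a vertex *low* if it has at least $0.4r$ non-neighbours in the set, and *high* if it has at least $0.4r$ neighbours there. The low vertices contain no triangle, since $3(0.4)-3/20>1$. Likewise the high vertices contain no independent triple. So at most five vertices are both low and high.

The vertices that are not high are independent, since an edge between two of them would have more than $0.2r$ common non-neighbours. Symmetrically, the vertices that are not low form a clique. One of these two sets has size at least $(r-5)/2\ge m^{1/3}$. ∎

A matrix *contains* another if it has it as a submatrix, up to permuting rows and columns. Let $\mathrm{Id}_k$ be the identity matrix and $J$ an all-ones matrix. Let $\Delta_k$ be the $k\times k$ matrix with ones exactly on and below the diagonal. The next lemma makes $\Delta_k$ much larger than the other two patterns, which matters because it takes longer to convert.

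**Lemma 4.** *For large $r$, every nonsingular $r\times r$ matrix $M$ contains $\mathrm{Id}_k$ or $J+\mathrm{Id}_k$ with $k=\Omega(\log r)$, or $\Delta_k$ with $k=r^{\Omega(1)}$.*

*Proof.* Put $\eta=1/100$. The *block* of an entry $(s,u)$ is the submatrix on the rows $s'$ with $M_{s'u}\ne M_{su}$ and the columns $u'$ with $M_{su'}\neq M_{su}$. We claim that one of the following holds.

1. Some block has rank at least $\eta r$.
2. $M$ contains $\begin{pmatrix}M_1&0\\J&M_2\end{pmatrix}$, where $M_1$ and $M_2$ have rank at least $\eta r$.

Assume that 1 fails, and let $\deg$ count the ones in a row or column. Deleting a row or column lowers the rank by at most one. Therefore
$$M_{su}=1\Rightarrow \deg s+\deg u>(1-\eta)r,\qquad M_{su}=0\Rightarrow \deg s+\deg u<(1+\eta)r.$$
Sort the rows by increasing degree. Let $R_1$ and $R_2$ be the first and last $\lfloor r/3\rfloor$ rows, and $R$ the remaining ones. Let $a$ be the largest degree in $R_1$ and $b$ the smallest in $R_2$.

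Suppose that $b-a\ge2\eta r$. Let $U_1$ consist of the columns of degree greater than $(1-\eta)r-a$, and $U_2$ of the others. Then $M[R_1,U_2]=0$ and $M[R_2,U_1]=J$. As the rows of $M$ are independent, $M[R_1,U_1]$ and $M[R_2,U_2]$ have rank at least $\lfloor r/3\rfloor-1$. This is alternative 2.

Suppose that $b-a<2\eta r$, and write $N(s)$ for the support of row $s$. For $s,s'\in R$ we have
$$|N(s)\setminus N(s')|<2\eta r.$$
If $N(s')\subseteq N(s)$, this follows from the degrees. Otherwise take $u\in N(s')\setminus N(s)$. Restrict $M$ to the independent columns $N(s)\setminus N(s')$, and split its rows according to their entry in column $u$. One part lies in the block of $(s',u)$ and the other in the block of $(s,u)$, so the total rank is less than $2\eta r$.

Fix $s_0\in R$. For some $\epsilon\in\{0,1\}$, the rows $R$ have rank at least $r/6$ on the columns where $s_0$ equals $1-\epsilon$. Take a nonsingular submatrix $M'$ of order at least $r/6$ there. Each row of $M'$ has fewer than $2\eta r$ entries equal to $\epsilon$. So more than half of its columns have fewer than $4\eta r$ such entries, while at most one column has none. An entry $\epsilon$ in one of these columns has a block of rank at least $r/6-6\eta r\ge\eta r$. This contradiction proves the claim.

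Apply the claim recursively to maximal nonsingular submatrices of the block, or of $M_1$ and $M_2$. This builds a tree of height $h=\lfloor\frac12\log_{100}r\rfloor$, in which all matrices have order at least $\sqrt r$. Alternative 1 gives one child and alternative 2 gives two.

If a root-to-leaf path uses alternative 1 at least $h/2$ times, then at least $h/4$ of its chosen entries have the same value. Their rows and columns form $\mathrm{Id}_k$ or $J+\mathrm{Id}_k$. Otherwise there are at least $2^{h/2}$ leaves, and choosing an entry $1$ in each leaf gives $\Delta_k$. ∎

### 3.2 Building the Rounds

**Lemma 5.** *There is $c>0$ with the following property. If two states $A,B$ differ exactly on a set $X$ of sufficiently large size $m$, then for some $t\ge1$ there are $t$ rounds inside $X$ that reduce the distance to $B$ by at least $ct\log m$.*

*Proof.* We correct either $\Omega(\log m)$ vertices in $O(1)$ rounds, or $m^{\Omega(1)}$ vertices in $O(\log m)$ rounds. Each matching constructed below consists of vertices of $X$ that have not been switched, so Lemma 2(a) applies to it.

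Apply Lemma 3 to $G_A[X]$. An induced matching finishes the proof. So does the complement of a matching, since switching one of its vertices turns all the other pairs into an induced matching. We may thus assume that there is a large homogeneous set. If it is a clique, switch one of its vertices and discard that vertex. We now have a state $A'$ and an independent set of at least $m^{1/3}-1$ unswitched vertices of $X$.

Put $M=M(A',B)$. If half of the independent set has diagonal entry $1$, one round corrects that half. Otherwise it has a subset $Y$ of size $m^{\Omega(1)}$ with $M[Y,Y]=0$. By Lemma 1, there is a set $U$ disjoint from $Y$ with $M[Y,U]$ nonsingular. Apply Lemma 3 to $U$. As before, we may assume that it gives a homogeneous set $U'$. Choose $Y'\subseteq Y$ with $M[Y',U']$ nonsingular, and apply Lemma 4 to this matrix.

We obtain an independent set $s_1,\dots,s_k$ and a homogeneous set $u_1,\dots,u_k$, joined by one of the three patterns. If the $u_i$ form a clique, switch $s_k$ for the pattern $J+\mathrm{Id}_k$, and $u_k$ for the other two patterns, and discard the $k$-th pair. Both sides are now independent, and the pattern on the remaining pairs is unchanged.

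The pattern $\mathrm{Id}$ is an induced matching. For $J+\mathrm{Id}$, pivot on $s_1u_2$ and discard the first two pairs, which leaves an induced matching.

For $\Delta$, we have $s_i\sim u_j$ exactly when $j\le i$. Keep $2^h-1$ pairs, with $h$ as large as possible. Pivoting on the middle pair $s_iu_i$ and discarding it leaves two copies of the pattern, each with $2^{h-1}-1$ pairs and with no edges between them. These copies can be treated simultaneously. After $3(h-1)$ rounds we have an induced matching with $2^{h-1}=m^{\Omega(1)}$ edges. ∎

If $G=G_O$ and $\mathsf{size}(G,H)=\ell$, then $H=G_B$ for a state $B$ with $d(O,B)\le\ell$. For large $\ell$, apply Lemma 5 until the distance is below $\sqrt\ell$, and finish with Lemma 2(b). This proves the upper bound.

**Theorem 6.** *If $G,H$ are locally equivalent and $\mathsf{size}(G,H)=\ell\ge2$, then $\mathsf{depth}(G,H)=O(\ell/\log\ell)$, with an absolute implied constant.*

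## 4 Optimality of the Speed-Up

In this section $L$ is a uniformly random Lagrangian. A large round produces a site with large $\nu$. We show that a fast schedule produces many such sites, which are far enough apart to be nearly independent and still have a short joint description. A union bound then excludes all fast schedules at once.

### 4.1 Correlations Between Sites

For a subspace $Z$ of $K^N$ or $\mathbb F_2^N$ and a set $P\subseteq[N]$, let $Z_P$ consist of the vectors of $Z$ supported in $P$. Put
$$\lambda_Z(P)=\dim Z-\dim Z_P-\dim Z_{\bar P}.$$
This function is nonnegative and symmetric. It is submodular because $Z_P+Z_Q\subseteq Z_{P\cup Q}$ and $Z_P\cap Z_Q=Z_{P\cap Q}$.

For a list of sites $\mathbf T=(T_1,\dots,T_N)$, with repetitions allowed, define
$$e_{\mathbf T}(Z)=\sum_{v\in V}\ \sum_{\kappa\in K\setminus\{0\}}\lambda_Z(\{i:T_i(v)=\kappa\}),\qquad \Xi_\gamma(\mathbf T)=\sum_{Z\le K^N}2^{-\gamma e_{\mathbf T}(Z)}.$$

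**Lemma 7.** $\ \mathbb E\,2^{\nu(T_1)+\dots+\nu(T_N)}\le\Xi_{1/6}(\mathbf T)$.

*Proof.* The left side is the expected number of tuples $(x_1,\dots,x_N)\in\prod_iL_{T_i}$ with all $x_i\in L$. Given a tuple, write $x_i(v)=(y_v(i),z_v(i))$. Let $C\le\mathbb F_2^N$ be the span of all the $y_v$ and $z_v$. Its dimension $k$ is also the dimension of the span of the $x_i$.

The form $\omega$ vanishes on the span of the $x_i$ exactly when $\sum_v\beta(y_v,z_v)=0$ for every alternating form $\beta$ on $C$. If this fails, the tuple cannot lie in $L$. A symplectic space of dimension $2n$ has $\prod_{j=1}^n(2^j+1)$ Lagrangians. So if it holds, the tuple lies in $L$ with probability
$$\prod_{j=0}^{k-1}(2^{n-j}+1)^{-1}\le2^{-nk+\binom k2}.$$
In both cases the probability is at most $|C|^{-n}\sum_\beta(-1)^{\sum_v\beta(y_v,z_v)}$.

This character sum is nonnegative for every subspace $C$ containing all the $y_v,z_v$. We may therefore drop the condition that they span $C$. The expectation is then at most $\sum_{C,\beta}\prod_v g_v(C,\beta)$, where
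$$g_v(C,\beta)=|C|^{-1}\sum_{(y,z)}(-1)^{\beta(y,z)}.$$
Here $(y,z)$ ranges over the pairs in $C^2$ with $(y(i),z(i))\in\{0,T_i(v)\}$ for all $i$.

Fix $v$ and $\kappa$, and let $P=\{i:T_i(v)=\kappa\}$. A linear change of coordinates in $K$ preserves $C^2$ and $\beta(y,z)$, so assume $\kappa=(1,0)$. Then $z\in C_{\bar P}$, and $z$ determines $y$ outside $P$. For fixed $z$, the admissible $y$ form a coset of $C_P$ or the empty set. The sum over such a coset vanishes unless $\beta(C_P,z)=0$. Hence
$$|g_v(C,\beta)|\le2^{-\rho(P)},\qquad\text{where }\ \rho(P)=\lambda_C(P)+\operatorname{rank}\beta|_{C_P\times C_{\bar P}}.$$

Now consider
$$Z=\{(c,c^*)\in C\times\mathbb F_2^N:\ c^*\cdot c'=\beta(c,c')\text{ for all }c'\in C\}\le K^N.$$
This space has dimension $N$ and determines $(C,\beta)$. A vector $c\in C_P$ has a partner $c^*$ supported in $P$ exactly when $\beta(c,C_{\bar P})=0$. These partners then form an affine space of dimension $|P|-\dim C+\dim C_{\bar P}$. Thus $\dim Z_P=|P|-\rho(P)$, and $\lambda_Z(P)=2\rho(P)$.

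Averaging the exponents over the three values of $\kappa$ gives $\prod_v|g_v(C,\beta)|\le2^{-e_{\mathbf T}(Z)/6}$. Sum over $(C,\beta)$. ∎

### 4.2 Combining Lists

Lists at well-separated distances from a common site behave almost independently.

**Lemma 8.** *Let $\mathbf T$ be the concatenation of nonempty lists $\mathbf T_1,\dots,\mathbf T_r$ of lengths $N_1,\dots,N_r$. Let $S$ be a site and $\gamma>0$. Suppose that*
$$d(S,T')-d(S,T)\ge5(N_j+N_{j+1})/\gamma$$
*for all $j<r$, $T\in\mathbf T_j$ and $T'\in\mathbf T_{j+1}$. Then $\Xi_{2\gamma}(\mathbf T)\le2^r\prod_j\Xi_\gamma(\mathbf T_j)$.*

*Proof.* Let $B_j$ be the set of indices of $\mathbf T_j$, and let $B_{\le j}$ and $B_{>j}$ denote the corresponding unions. We bound $e_{\mathbf T}(Z)$ from below in two ways.

Let $Z^j$ be the projection of $Z_{B_{\le j}}$ to $K^{B_j}$. Then $\dim Z=\sum_j\dim Z^j$. The same identity holds for $Z_P$, and $(Z_P)^j\subseteq(Z^j)_{P\cap B_j}$. Consequently $\lambda_Z(P)\ge\sum_j\lambda_{Z^j}(P\cap B_j)$, and
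$$e_{\mathbf T}(Z)\ge\sum_je_{\mathbf T_j}(Z^j).\tag{2}$$

Next, $e_{\mathbf T}(Z)\ge\sum_v\lambda_Z(P_v)$, where $P_v=\{i:T_i(v)\ne S(v)\}$. Repeatedly replace two incomparable sets of this family by their union and intersection. This does not increase the sum, and preserves the number of sets containing each index. The process terminates, since the sum of the squared sizes increases. It ends with the chain $\{i:d(S,T_i)\ge k\}$, $k=1,\dots,n$. By hypothesis, $B_{>j}$ occurs in this chain at least $5(N_j+N_{j+1})/\gamma$ times. Therefore
$$\gamma e_{\mathbf T}(Z)\ge5\sum_{j<r}(N_j+N_{j+1})\,\lambda_Z(B_{>j}).\tag{3}$$

Fix $Z^1,\dots,Z^r$. By (2), it suffices to show that the sum of $2^{-\gamma e_{\mathbf T}(Z)}$ over the corresponding $Z$ is at most $2^r$.

Any two chains of subspaces have a common adapted basis. So $Z$ has a basis such that each $Z_{B_{\le j}}$ and each $Z_{B_{>j}}$ is spanned by a subset of it. Call a basis vector *long* if its support starts in $B_i$ and ends in $B_j$ with $i<j$. Let $m_{ij}$ count these vectors, and put
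$$s_{ij}=\sum_{k=i}^{j-1}(N_k+N_{k+1})\ge2(j-i).$$
Since $\lambda_Z(B_{>k})=\sum_{i\le k<j}m_{ij}$, the right side of (3) equals $5\sum_{i<j} m_{ij}s_{ij}$.

The space $Z$ is spanned by the long vectors and the spaces $Z_{B_j}$. Moreover, $Z_{B_j}$ has codimension $\sum_{i<j}m_{ij}$ in $Z^j$. Thus $Z$ is specified by giving, for each long vector, its entries and one linear functional on $K^{B_j}$, chosen so that these functionals cut out $Z_{B_j}$ from $Z^j$. This takes $2(N_i+\dots+N_j)+2N_j\le4s_{ij}$ bits per vector. The required sum is therefore at most
$$\prod_{i<j}\ \sum_{m\ge0}2^{-ms_{ij}}\le\prod_{i<j}\bigl(1-4^{-(j-i)}\bigr)^{-1}\le2^r.\qquad∎$$

### 4.3 Building Certificates

A schedule may travel a long way while its distance from the starting state hardly changes. Such a stretch is too expensive to describe in full. However, it is then much faster than the schedule as a whole, and we treat it recursively at a higher speed. The parameters at level $a\ge0$ are
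$$p_a=2^{22}\cdot64^a\lceil\log 3n\rceil,\qquad\sigma_a=64\cdot2^ap_a,\qquad\gamma_a=2^{-a}/6.$$
The number $\sigma_a$ is the speed, and $\sigma_{a+1}=128\sigma_a$.

Let $m\ge1$ be an integer with $w=m\sigma_a\le n$. A *certificate of type $(a,m)$ at a site $S$* consists of integers $0\le i_1<\dots<i_r<m$, integers $h_j\ge0$, sites $Y_j$, and one *piece* for each $j$. Put $w_j=\sigma_a$ if $h_j=0$, and $w_j=4h_j\sigma_{a+1}$ otherwise. The requirements are as follows.

- **(C1)** $d(S,Y_j)=i_j\sigma_a$ and $d(Y_j,Y_{j+1})\le16\sigma_{a+1}(i_{j+1}-i_j)$.
- **(C2)** The intervals $[i_j\sigma_a-3w_j,\ i_j\sigma_a+3w_j]$ are pairwise disjoint, and $\sum_jw_j\ge w/36$.
- **(C3)** If $h_j=0$, the piece is a site within distance $\sigma_a$ of $Y_j$. It is listed $p_a$ times, each time with *demand* $\sigma_a/4$.
- **(C4)** If $h_j>0$, then $w_j\le w/2$, and the piece is a certificate of type $(a+1,4h_j)$ at $Y_j$.

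There are no certificates when $w>n$. Hence the recursion ends, and we may argue by downward induction on $a$.

Concatenating the lists of the pieces gives a list $\mathbf T$ of sites with demands. The *weight* of the certificate is $2^{-D}\,\Xi_{\gamma_a}(\mathbf T)$, where $D$ is the sum of the demands. None of this depends on $L$. The certificate is *valid* for $L$ if $\nu(T)$ is at least the demand of $T$ for every entry $T$ of the list. By Lemma 7 and Markov's inequality, a certificate of level $0$ is valid with probability at most its weight.

**Lemma 9.** *The certificates of type $(a,m)$ at $S$ have total weight at most $2^{-p_aw/512}$.*

*Proof.* Write $p=p_a$ and $\sigma=\sigma_a$. We have $\sum_jw_j\le w$. For $r\ge2$ this follows from the disjointness in (C2), and for $r=1$ it is immediate. By induction, the list of a certificate has length at most $wp/\sigma$ and lies within distance $2w$ of $S$. Likewise, the list $\mathbf T_j$ of the $j$-th piece has length $N_j\le w_jp/\sigma$ and lies within distance $2w_j$ of $Y_j$.

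By (C1) and (C2), the distances from $S$ to consecutive pieces differ by at least
$$w_j+w_{j+1}\ge64\cdot2^a(N_j+N_{j+1})\ge5(N_j+N_{j+1})/\gamma_{a+1}.$$
Lemma 8 therefore bounds the weight by $2^r\prod_j2^{-D_j}\Xi_{\gamma_{a+1}}(\mathbf T_j)$, where $D_j$ is the total demand of the $j$-th piece.

Fix all the $i_j,h_j,Y_j$, and sum the $j$-th factor over the possible pieces. A Hamming ball of integer radius $s$ has at most $(3n)^s$ sites, and $K^p$ has at most $2^{4p^2}\le2^{p\sigma/16}$ subspaces. So for $h_j=0$ the sum is at most
$$(3n)^\sigma\,2^{-p\sigma/4}\,2^{p\sigma/16}\le2^{-pw_j/8}.$$
For $h_j>0$, induction bounds it by $2^{-p_{a+1}w_j/512}=2^{-pw_j/8}$. By (C2), the product of these sums is at most $2^{-pw/288}$.

There are at most $(n+2)^m$ choices for the $i_j$ and $h_j$. By (C1), there are then at most $(3n)^{16\sigma_{a+1}m}=(3n)^{2048w}$ choices for the $Y_j$. Including the factor $2^r$, the total weight is at most
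$$(3n)^{2050w}\,2^{-pw/288}\le2^{-pw/512},$$
because $2050/2^{22}<1/288-1/512$. ∎

It remains to extract a certificate from a fast schedule. The *peak* of two sites $A,A'$ is the site that agrees with them where they agree, and takes the third nonzero value elsewhere. The pair is a *move* if its peak $T$ satisfies $\nu(T)\ge d(A,A')$. A *walk* is a sequence of sites in which consecutive sites form moves.

A round on an independent set $I$ is a move. Indeed, its peak $T$ takes the value $f_v(v)$ at each $v\in I$, so the vectors $f_v$ with $v\in I$ all lie in $L_T$.

Refine a move into *steps* by changing its differing coordinates one at a time. Any two sites of this refinement again form a move. If the original move has length $k$ and the two sites are at distance $k'$, then the two peaks are at distance $k-k'$, and (1) applies.

**Lemma 10.** *Let $m\ge1$. If a walk of at most $m$ moves leads from $S$ to a site at distance at least $w=m\sigma_a$, then there is a valid certificate of type $(a,m)$ at $S$.*

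*Proof.* Use downward induction on $a$. The statement is vacuous when $\sigma_a>n$.

Refine the walk into steps. For $0\le i\le m$, let $S_i$ be its first site at distance $i\sigma_a$ from $S$. Let $t_i$ count the moves that contribute a step between $S_i$ and $S_{i+1}$. Then $\sum_it_i<2m$.

Call $i<m$ *regular* if $t_i+\dots+t_{i+h-1}\le4h$ for all $1\le h\le m-i$. Scanning from left to right covers the other indices by disjoint intervals on which the average of the $t_i$ exceeds $4$. Hence at least $m/2$ indices are regular.

For regular $i$, let $h(i)$ be the largest $h\in\{0,\dots,m-i\}$ with
$$d(S_i,S_{i+h})\ge16h\sigma_{a+1}.$$
We attach a radius $w(i)$ and a valid piece to $i$.

If $h(i)=0$, put $w(i)=\sigma_a$. Since $t_i\le4$, among the first $\sigma_a$ steps after $S_i$ there are $\sigma_a/4$ consecutive steps from the same move. The peak of their endpoints has $\nu\ge\sigma_a/4$ and is within distance $\sigma_a$ of $S_i$. This gives a piece as in (C3).

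If $h=h(i)>0$, put $w(i)=4h\sigma_{a+1}$. Then $w(i)\le d(S_i,S_{i+h})/4\le w/2$. By regularity, a walk of at most $4h$ moves joins $S_i$ to $S_{i+h}$. Induction gives a valid certificate of type $(a+1,4h)$ at $S_i$, as in (C4).

For each regular $i$, consider the interval with centre $i\sigma_a$ and radius $3w(i)$. It contains $[i\sigma_a,(i+1)\sigma_a]$, so these intervals cover length at least $w/2$. Choose disjoint ones greedily, longest first. Their threefold enlargements cover all the intervals, so their total length is at least $w/6$. The chosen indices $i_1<\dots<i_r$, with $h_j=h(i_j)$ and $Y_j=S_{i_j}$, thus satisfy (C2).

Finally, disjointness gives $i_{j+1}-i_j>3w_j/\sigma_a>h_j$. The maximality of $h_j$ now gives (C1). ∎

### 4.4 Back to Graphs

By Lemmas 9 and 10, the probability that for some $m\ge1$ a walk of at most $m$ moves from $O$ reaches distance $m\sigma_0$ is at most
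$$\sum_{m\ge1}2^{-p_0\sigma_0m/512}=2^{-\Omega(\log^2n)}.$$
The site $O$ is a state with probability $\prod_{j=1}^n(1+2^{-j})^{-1}>1/3$. Conditioned on this event, $G_O$ is a uniformly random graph, and the failure probability grows by a factor of at most $3$.

Outside the failure event, $t\ge1$ rounds always end at a state within distance $t\sigma_0$ of $O$. Lemma 2(b) reaches that state with at most $2t\sigma_0$ switchings. Since $\sigma_0=O(\log n)$, we obtain the main result.

**Theorem 11.** *There is an absolute constant $C$ such that, with probability $1-2^{-\Omega(\log^2n)}$, a uniformly random $n$-vertex graph $G$ satisfies*
$$\mathsf{size}(G,H)\le C\log n\cdot\mathsf{depth}(G,H)$$
*for every graph $H$ locally equivalent to $G$.*

**Corollary 12.** *With probability $1-o(1)$, a uniformly random $n$-vertex graph $G$ satisfies*
$$\mathsf{depth}(G,\ G*1*\cdots*\ell)\ge\frac{\ell}{C\log n}\qquad\text{for all }\ell\le n/4.$$
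*Consequently, Theorem 6 is optimal up to a constant factor, and the largest depth between locally equivalent $n$-vertex graphs is $\Theta(n/\log n)$.*

*Proof.* Fix disjoint sets $R,R'$ of $\lfloor3n/8\rfloor$ vertices each, avoiding $1,\dots,\lfloor n/4\rfloor$. With probability $1-o(1)$, the neighbourhoods of $1,\dots,\lfloor n/4\rfloor$ are linearly independent on $R$, and also on $R'$.

The operation at $i$ adds $a_ib_i^\top$ to the $R\times R'$ submatrix, where $a_i,b_i$ are the current neighbourhoods of $i$ in $R,R'$. Each $a_i$ is the original neighbourhood plus a combination of $a_1,\dots,a_{i-1}$. So the $a_i$ are independent, and likewise the $b_i$. The total change therefore has rank $\ell$.

Any single local complementation changes this submatrix by rank at most one. Thus $\mathsf{size}(G,G*1*\cdots*\ell)=\ell$, and Theorem 11 applies. Taking $n=4\ell$ shows that Theorem 6 is optimal. The upper bound $O(n/\log n)$ follows from Theorem 6, since the size is at most $2n$ by Lemma 2(b). ∎

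## 5 Vertex-Minor-Closed Classes

We now ask which restrictions on the graphs allow a larger speed-up. Three known results are needed.

- **Chudnovsky and Oum [3].** For every graph $F$ there is $c>0$ such that every $m$-vertex graph with no vertex-minor isomorphic to $F$ has a homogeneous set of size at least $m^c$.
- **Hons [13, Theorem 3].** For every bound on the VC-dimension there is $c>0$ with the following property. For large $r$, every binary matrix that obeys the bound and has $r$ distinct columns contains $\mathrm{Id}_k$, $J+\mathrm{Id}_k$ or $\Delta_k$ with $k\ge r^c$. Matrices that do not contain a fixed matrix have bounded VC-dimension.
- **Kwon, McCarty, Oum and Wollan [14].** Graphs that exclude a fixed path as a vertex-minor have bounded shrub-depth. That is, for some fixed $h$ and $\rho$, their vertices are the leaves of a rooted tree with all leaves at depth $h$, and can be given $\rho$ colours so that adjacency depends only on the two colours and the distance in the tree.

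**Lemma 13.** *For every graph $F$ there is $\varepsilon>0$ such that locally equivalent graphs $G,H$ with no vertex-minor isomorphic to $F$ satisfy $\mathsf{depth}(G,H)=O_F(\mathsf{size}(G,H)^{1-\varepsilon})$.*

*Proof.* Follow the proof of Lemma 5, using [3] in place of Lemma 3. The matrix $M[Y',U']$ cannot contain the edge–vertex incidence matrix of the complete graph on $|V(F)|$ vertices. Otherwise, since $Y'$ is independent, switching suitable vertices of $Y'$ would produce $F$ inside $U'$. We may therefore use [13] in place of Lemma 4.

Every case now corrects $m^{\Omega_F(1)}$ vertices in $O(\log m)$ rounds. Conclude as for Theorem 6. ∎

A *rank-$\rho$ perturbation* of a graph adds, off the diagonal, a symmetric matrix of rank at most $\rho$. Let $\mathcal S(0,\rho)$ consist of the graphs with at most $\rho$ vertices. For $h\ge1$, a graph is in $\mathcal S(h,\rho)$ if two conditions hold:

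- its vertices can be partitioned into parts that induce graphs of $\mathcal S(h-1,\rho)$;
- some symmetric matrix $R$ of rank at most $\rho$ gives all adjacencies between different parts.

By [14], the graphs excluding a fixed path as a vertex-minor lie in one class $\mathcal S(h,\rho)$.

A rank-$\rho'$ perturbation takes $\mathcal S(h,\rho)$ into $\mathcal S(h,\rho+\rho')$. A disjoint union of $q$ graphs of $\mathcal S(h,\rho)$ lies in $\mathcal S(h,q\rho)$. Adding a vertex with arbitrary neighbours is a disjoint union followed by a rank-2 perturbation.

**Lemma 14.** *There is a function $D$ with the following property. If two states $A,B$ agree outside $X$ and $G_A[X]\in\mathcal S(h,\rho)$, then at most $D(h,\rho)$ rounds inside $X$ lead from $A$ to $B$.*

*Proof.* Use induction on $h$, for all $\rho$ at once. Lemma 2(b) settles $h=0$. For $h\ge1$ we proceed in three stages.

First we separate the parts. If $R_{uu}=1$ for some $u$, switch $u$ and set its part aside. Otherwise, if an edge $uv$ joins two parts, pivot on it and set both parts aside. On the remaining vertices, the adjacencies between parts are now given by $R+R_uR_u^\top$ or by $R+R_uR_v^\top+R_vR_u^\top$, where $R_u$ is column $u$. These are Schur complements, so the rank drops by at least one or two, respectively. Repeat on the remaining vertices while possible.

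After at most $2\rho$ switchings we reach a state $A'$ in which no edge joins two remaining parts. Let $W$ be the union of the at most $\rho$ parts set aside. In $G_{A'}$, every part induces a graph of $\mathcal S(h-1,3\rho)$. Moreover, the neighbourhoods in $W$ of the vertices of $X\setminus W$ span a space $Q$ of dimension at most $3\rho$.

Second, we treat the remaining parts in parallel. Let $M=M(A',B)$, indexed by $X'\subseteq X$. As $M$ is nonsingular and $\dim Q\le3\rho$, its principal submatrix on $X'\setminus W$ has nullity at most $3\rho$. A symmetric matrix has a nonsingular principal submatrix of order equal to its rank. So $M[Y,Y]$ is nonsingular for some $Y\subseteq X'\setminus W$ that omits at most $3\rho$ vertices of $X'\setminus W$.

This submatrix is block diagonal along the parts. By Lemma 1, for each remaining part $P$, changing $A'$ to $B$ on $Y\cap P$ gives a state. By induction, that state is reached in $D(h-1,3\rho)$ rounds inside $P$. Switchings in $P$ do not change $f_v$ for $v$ in another remaining part, so these schedules can run simultaneously. They reach the state $B'$ that equals $B$ on $Y$ and $A'$ elsewhere.

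Third, $B'$ differs from $B$ only on $W$ and at most $3\rho$ other vertices. Each switching of the second stage added to the graph on $W$ a matrix $xx^\top$ with $x\in Q$, and their sum has rank at most $3\rho$. Thus $G_{B'}[W]$ is a bounded-rank perturbation of a disjoint union of at most $\rho$ graphs of $\mathcal S(h-1,2\rho)$. Together with the other vertices, it lies in $\mathcal S(h-1,\rho')$ for some $\rho'$ depending only on $\rho$. One more application of the induction hypothesis reaches $B$. ∎

Paths do need an unbounded number of rounds. An edge present after a round joins vertices that were at distance at most $2$ before it. So a round shrinks distances by a factor of at most $2$. On the path $v_1\cdots v_n$, local complementation at $v_2,\dots,v_{n-1}$, in this order, makes $v_1$ adjacent to $v_n$. Reaching that graph therefore takes at least $\log(n-1)$ rounds.

Combining this with Corollary 12 and Lemmas 13 and 14 gives the last result.

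**Theorem 15.** *Let $\mathcal C$ be a class of graphs closed under isomorphism and vertex-minors. Let $D_{\mathcal C}(n)$ be the largest depth between locally equivalent graphs of $\mathcal C$ with at most $n$ vertices.*

1. *If $\mathcal C$ excludes a path, then $D_{\mathcal C}(n)=O(1)$.*
2. *If $\mathcal C$ contains all paths but not all graphs, then $D_{\mathcal C}(n)$ is $\Omega(\log n)$ and $O(n^{1-\varepsilon})$, for some $\varepsilon>0$ depending on $\mathcal C$.*
3. *If $\mathcal C$ contains all graphs, then $D_{\mathcal C}(n)=\Theta(n/\log n)$.*

## 6 Conclusions

Performing local complementations on independent sets always compresses $\ell$ operations into $O(\ell/\log\ell)$ rounds. From almost every starting graph, it never saves more than a factor $O(\log n)$, however often vertices are reused. This complements the $\mathsf P$-completeness theorem of [6]. It is a statement about the operation and does not separate complexity classes.

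The middle case of Theorem 15 leaves a wide range. It includes circle graphs and the graphs of rank-width at most any fixed $k\ge1$, and we have not determined their depth. Our lower bound is also probabilistic, and it would be interesting to construct explicit pairs of graphs that need $\Omega(n/\log n)$ rounds.
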